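# Private Doubly-Peaked Costs over Many Small Issues: Truthful $L_1$ Facility Location with Additive Error $o(nB)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cole and Jangir studied facility location with $n$ agents whose locations are public, and whose preferred distances to the facility are private and at most $B$. In one and two dimensions, they showed that the best additive error of a truthful mechanism is $\Theta(nB)$. We ask whether this loss persists when there are many coordinates, none of which matters much on its own.

Suppose the agents lie in $\mathbb R^d$ and differ by at most $w\le B/2$ in each coordinate, and the facility may be placed anywhere. For $L_1$ distances we give a truthful-in-expectation mechanism with error $O(nB^{3/5}w^{2/5}\log^{1/5}(B/w))$ in every dimension. We also show that error $\Omega(n\sqrt{Bw})$ is unavoidable for suitable $d$ and large $n$. Thus, in the worst case over $n$ and $d$, the error is $o(nB)$ exactly when $w=o(B)$. For $L_p$ distances with $1<p<\infty$, the worst-case error remains $\Omega(nB)$ however small $w$ is.

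**Keywords:** Facility Location · Mechanism Design · Doubly-Peaked Preferences · Randomized Rounding.

## 1 Introduction

In the classical strategic facility location problem, each agent wants the facility to be close by [15, 17]. Filos-Ratsikas et al. [9] considered agents who instead want it at a particular distance. Cole and Jangir [5] proposed treating the locations as public and these preferred distances as private. If the preferred distances are at most $B$, then ignoring the reports and choosing the median location costs at most $\mathrm{OPT}+2nB$. Cole and Jangir proved that, on the line and in the $L_1$ and $L_2$ planes, no truthful mechanism improves on this worst-case error by more than a constant factor.

In all of their hard instances, a single coordinate separates the agents by $\Theta(B)$. We ask whether such a dominant coordinate is necessary. It is for $L_1$ distances, and it is not for $L_2$ distances.

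### 1.1 Many Small Issues

One motivation for doubly-peaked costs in [5] is policy choice, where a voter's position may be known but the amount of change she wants is not. A policy usually involves many issues, and the $L_1$ distance adds up the disagreements on them.

Define the *width* of a location profile to be the largest difference between two agents in any one coordinate. The basic example has agents in $[0,1]^d$ and $B=d$. Here the width is at most 1, although the agents can be as far as $B$ apart.

Small width does not rescue rules that ignore the reports. Even if all the agents share a location, they might all prefer distance $0$ or all prefer distance $B$, so such a rule has error at least $nB/2$.

### 1.2 Our Results

For profiles of width at most $w\le B$, the arguments of [5] give an upper bound of $2nB$ and, after rescaling, a lower bound of $\Omega(nw)$. We improve both. Our upper bounds hold for every $n$ and $d$. As in [5], the facility may be placed anywhere in the space.

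- For $L_1$ distances and $w\le B/2$, there is a truthful-in-expectation mechanism with error $O(nB^{3/5}w^{2/5}\log^{1/5}(B/w))$ (Theorem 4). This is our main result.
- For $L_1$ distances, there is a universally truthful mechanism with error $O(nB^{6/7}w^{1/7})$. There is also a deterministic strategy-proof mechanism with error $O(n^4w)$, independent of $B$ (Theorem 3).
- For $L_1$ distances, $d=\lfloor B/w\rfloor$ and large $n$, every truthful-in-expectation mechanism has worst-case error at least $n\sqrt{Bw}/2000$ (Theorem 1).
- For $L_p$ distances with $1<p<\infty$, and large $d$ and $n$, the worst-case error is $\Omega_p(nB)$ for every $w>0$ (Theorem 2).

For the cube with $L_1$ distances, $B=d$ and large $n$, the best error per agent therefore lies between $\Omega(d^{1/2})$ and $\tilde O(d^{3/5})$. We do not determine the exact exponent.

### 1.3 Related Work

The closest work is [5], whose model and two-instance lower bound argument we use. Additive errors were studied earlier by Golomb and Tzamos [10]. Recent work on high dimensions, such as [2], concerns private locations and single-peaked costs.

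Our problem can be viewed as regression with public features $x_i$, private labels $b_i$ and hypotheses $x\mapsto\|x-y\|$. Dekel et al. [6] showed that minimizing absolute loss over a *convex* class is strategy-proof, and Chen et al. [3] added weights and regularizers. Huang et al. [12] recently obtained tight guarantees for linear regression. Our class is not convex. We apply the method of [3, 6] to a convex relaxation, and Lemma 4(b) is a version of their result. The new work lies in rounding the relaxed solution without damaging incentives.

Relaxing and rounding is a standard route to truthfulness in expectation [7, 8, 13]. For linear utilities it suffices to preserve means. Our agents also care about the spread of their distance, so we must control its whole distribution. This is in the spirit of dithered quantization [11] and of the Gaussian-preserving walk of Liu et al. [14], although our construction is different.

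We also use the Shapley–Folkman argument [19] and the maximum-volume construction of barycentric spanners [1]. Removing small incentives to lie by mixing in a strictly truthful mechanism is an idea of Nissim et al. [16]. A related balance appears in [12].

### 1.4 Roadmap

Section 2 fixes notation and Section 3 proves the lower bounds. Section 4 describes the relaxation. Sections 5 and 6 round it in two ways, giving Theorems 3 and 4 respectively. These two sections can be read independently.

## 2 Preliminaries

Agent $i\in N=\{1,\dots,n\}$ has a public location $x_i\in\mathbb R^d$ and a private preferred distance $b_i\in[0,B]$. Her cost for a facility at $y\in\mathbb R^d$ is $\big|\,\|x_i-y\|-b_i\big|$. Except in Theorem 2, $\|\cdot\|$ is the $L_1$ norm. The social cost $\mathrm{SC}(y)$ is the sum of the agents' costs, and $\mathrm{OPT}$ is its minimum. The width of the profile is $\max_{i,i',j}|x_{ij}-x_{i'j}|$.

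A mechanism maps the locations and the reports, which lie in $[0,B]$, to a possibly random facility location. It is *truthful-in-expectation* if no agent can lower her expected cost by misreporting, whatever the others report. A deterministic mechanism with this property is *strategy-proof*. A lottery over strategy-proof mechanisms, drawn independently of the reports, is *universally truthful*.

The *error* of a mechanism at a location profile is the supremum of $\mathbb E[\mathrm{SC}]-\mathrm{OPT}$ over all preferred distances. We write $a^+=\max(a,0)$. All constants hidden by $O(\cdot)$ are absolute.

### 2.1 Partial Group Strategy Proofness

**Lemma 1 ([5, Lemma 1], following [20]).** *In a truthful-in-expectation mechanism, agents who share a location and a preferred distance cannot lower their expected cost by misreporting together.*

To see this, change their reports one at a time. No step lowers their common cost.

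## 3 Hardness: Lower Bounds at Small Width

**Theorem 1.** *Let $0<w\le B$ and $d=\lfloor B/w\rfloor$. For all sufficiently large $n$, there is a profile in $\mathbb R^d$ of width at most $w$ at which every truthful-in-expectation mechanism for $L_1$ distances has error at least $n\sqrt{Bw}/2000$.*

**Theorem 2.** *For each $1<p<\infty$ there is an $\alpha_p>0$ with the following property. For all $w,B>0$ and all sufficiently large $d$ and $n$, there is a profile in $\mathbb R^d$ of width at most $w$ at which every truthful-in-expectation mechanism for $L_p$ distances has error at least $\alpha_pnB$.*

Both proofs use background agents to create two good locations, and then add agents who disagree about which is better. The following lemma holds for any norm.

**Lemma 2.** *Let $G(y)$ be the total cost of a set of background agents. Let $z$ be a point, let $u$ be a positive integer, and let $0<\Delta\le R$ with $R+\Delta\le B$. Put*
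$$\phi(y)=\min_{\pm}\big|\,\|z-y\|-(R\pm\Delta)\big|.$$
*Suppose that $G$ attains its minimum $G^*$ at points at distances $R-\Delta$ and $R+\Delta$ from $z$, and that*
$$G(y)-G^*\ge 4u\big(\phi(y)-\Delta/32\big)\quad\text{for all }y.$$
*If $3u$ agents are added at $z$, then every truthful-in-expectation mechanism has error $\mathcal E\ge u\Delta/8$ at the resulting profile.*

*Proof.* Group 1 consists of $u$ new agents with preferred distance $R-\Delta$. Group 2 consists of the other $2u$. Their preferred distance is $R+\Delta/4$ in instance $\mathcal I_1$ and $R+\Delta$ in instance $\mathcal I_2$.

At distances $R-\Delta$ and $R+\Delta$, the new agents' total costs are $\frac52u\Delta$ and $\frac72u\Delta$ in $\mathcal I_1$, and $4u\Delta$ and $2u\Delta$ in $\mathcal I_2$. Let $\iota(y)$ be 1 if $\|z-y\|\ge R$, and 0 otherwise. Replacing $\|z-y\|$ by the nearer of $R\pm\Delta$ changes their total cost by at most $3u\phi(y)$. Hence
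$$\begin{aligned}
\mathrm{SC}(y,\mathcal I_1)-\mathrm{OPT}(\mathcal I_1)&\ge u\big(\Delta\iota(y)+\phi(y)-\Delta/8\big),\\
\mathrm{SC}(y,\mathcal I_2)-\mathrm{OPT}(\mathcal I_2)&\ge u\big(2\Delta(1-\iota(y))+\phi(y)-\Delta/8\big).
\end{aligned}$$

In $\mathcal I_1$, a Group 2 agent's cost is within $\phi(y)$ of $\frac54\Delta-\frac12\Delta\iota(y)$. By the first inequality, her expected cost under truthful reporting is at least $\frac98\Delta-\mathcal E/u$. By the second, it is at most $\frac78\Delta+\mathcal E/u$ if her group reports as in $\mathcal I_2$. Lemma 1 now gives the claim. ∎

*Proof of Theorem 1.* Rescale so that $w=2$, and hence $B\ge 2d$. Let $\mathbf 1$ be the all-ones vector, and let $\bar s$ denote the average entry of a vector $s$. Let $u$ be the largest multiple of $2^d$ with $79u\le n$. The background consists of:

- $20u$ agents at each of $\mathbf 1$ and $-\mathbf 1$, with preferred distance $0$;
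- $20u$ agents at the origin, with preferred distance $d$;
- $16u$ agents with preferred distance $d$, divided evenly among the sign vectors $\sigma\in\{\pm1\}^d$ and placed at $a_\sigma=\frac12(\sigma-\bar\sigma\mathbf 1)$.

Let $z=\mathbf 1/\sqrt d$, $R=d$ and $\Delta=\sqrt d$. All these locations lie in $[-1,1]^d$.

Fix $y$, let $s\in\{\pm1\}^d$ be a nearest sign vector, and let $e=\|y-s\|$. Write $e=e_1+e_2$, where $e_1=\sum_j(|y_j|-1)^+$. Three agents, one at each of $\mathbf 1$, $-\mathbf 1$ and the origin, have total cost
$$2d+2e_1+|e_1-e_2|\ge 2d+e.$$

For $a\in[-1,1]^d$ we have $\|a-s\|=d-\langle a,s\rangle$. So an agent at $a_\sigma$ has cost at least $|\langle a_\sigma,s\rangle|-e$. Khintchine's inequality, in the form $\mathbb E_\sigma|\langle\sigma,q\rangle|\ge\|q\|_2/2$, gives
$$\mathbb E_\sigma|\langle a_\sigma,s\rangle|=\tfrac12\mathbb E_\sigma|\langle\sigma,s-\bar s\mathbf 1\rangle|\ge\tfrac14\sqrt{d(1-\bar s^2)}\ge\tfrac14\sqrt d\,(1-|\bar s|).$$
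Since $\|z-s\|=d-\sqrt d\,\bar s$, we obtain
$$G(y)\ge 40ud+4u\big(e+\sqrt d(1-|\bar s|)\big)\ge 40ud+4u\phi(y).$$
Moreover $G(\pm\mathbf 1)=40ud$, so the hypotheses of Lemma 2 hold.

Add the remaining $n-79u$ agents to the background, at the origin with preferred distance $d$. They have cost zero at $\pm\mathbf 1$, so the hypotheses still hold. The error is thus at least $u\sqrt d/8$. Finally, $u\ge n/80$ for large $n$, and $d\ge B/4=Bw/8$. ∎

*Proof of Theorem 2.* Rescale so that $B=2$, and let $\|\cdot\|$ be the $L_p$ norm. Let $o=d^{-1/p}\mathbf 1$, a unit vector. All agents will be at $o$, $-o$ or $0$, so the width tends to zero as $d$ grows. Define
$$g(y)=\big(\|y-o\|+\|y+o\|-2\big)+\big|\,\|y\|-1\big|.$$
Both terms are nonnegative, and $g(\pm o)=0$.

We claim that for some $\varepsilon=\varepsilon(p)\in(0,1/64]$, every $y$ with $g(y)\le\varepsilon$ is within $1/32$ of $o$ or $-o$. By symmetry, suppose that $a=y+o$ satisfies $\|a\|\ge\|y-o\|$. Then $1\le\|a\|\le3$. Let $\ell$ be a linear functional of norm one with $\ell(o)=1$. We have
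$$\ell(a)\ge2-\|o-y\|\ge\|a\|-\varepsilon.$$
So the unit vector $\hat a=a/\|a\|$ satisfies $\|\hat a+o\|\ge2-\varepsilon$.

The $L_p$ norm is uniformly convex, with a modulus independent of $d$ [4]. For small enough $\varepsilon$, it follows that $\|\hat a-o\|\le1/384$. Hence $y$ is within $1/128$ of $(\|a\|-1)o$. Comparing norms gives $\big|\|a\|-2\big|\le1/128+\varepsilon$, and so $\|y-o\|\le1/32$, as claimed.

If instead $g(y)>\varepsilon$, then $\|y-o\|\le g(y)+2\le Cg(y)$, where $C=\lceil1+2/\varepsilon\rceil$. Taking $z=o$ and $R=\Delta=1$, in both cases we have
$$\phi(y)\le\min_\pm\|y\pm o\|\le1/32+Cg(y).$$

Let $u=\lfloor n/(12C+3)\rfloor$. Place $4Cu$ background agents at each of $\pm o$ with preferred distance 0. Place all the other background agents, at least $4Cu$ of them, at the origin with preferred distance 1. Then $G$ is minimized at $\pm o$ and $G-G^*\ge4Cu\,g$. Lemma 2 gives error at least $u/8$. ∎

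## 4 The Fit Algorithm

From now on, we rescale so that $w=1$ and translate so that the coordinate-wise (lower) median is the origin. Thus $x_i\in[-1,1]^d$, and each set $X_j=\{x_{1j},\dots,x_{nj}\}$ contains 0.

The function $D(y)=\sum_i\|x_i-y\|$ is convex and is minimized at $0$. Since $|\mathrm{SC}(y)-D(y)|\le\sum_ib_i$, we recover the bound of [5]:
$$\mathrm{SC}(0)\le\mathrm{OPT}+2nB.\tag{1}$$

Call agent $i$ *near* if $\|x_i\|\le3B$, and let $n_0$ be the number of near agents. If $n_0=0$, then $\mathrm{SC}(0)=D(0)-\sum_ib_i\le\mathrm{OPT}$, and all our mechanisms output the origin. So we assume $n_0>0$.

A *fractional location* is a tuple $v=(h,\mu_1,\dots,\mu_d)$, where $h\ge0$ and $\mu_j$ is a probability distribution on $X_j$. Its distance from $x$ is
$$r_v(x)=h+\sum_j\mathbb E_{t\sim\mu_j}|x_j-t|.$$
Let $V$ be the polytope of fractional locations with $r_v(0)\le2B$. Coordinate $j$ is *split* if $\mu_j$ is not a point mass. For a function $r$, write $\mathrm{SC}(r)=\sum_i|r(x_i)-b_i|$.

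**Lemma 3.** *Some $v^*\in V$ has $\mathrm{SC}(r_{v^*})\le\mathrm{OPT}$.*

*Proof.* Each $y\in\mathbb R^d$ has a fractional location $v_y$ with $r_{v_y}(x)=\|x-y\|$ for $x\in\{0,x_1,\dots,x_n\}$. Indeed, if $y_j$ lies between consecutive points of $X_j$, take the distribution on these two points with mean $y_j$. Otherwise, take the nearest point of $X_j$ and add its distance from $y_j$ to $h$.

Let $y^*$ be optimal. If $\|y^*\|\le2B$, take $v^*=v_{y^*}$. Otherwise let $y=2By^*/\|y^*\|$ and $v^*=\frac12(v_0+v_y)$. Then $r_{v^*}(0)=B$, and the triangle inequality gives $r_{v^*}(x_i)\ge B\ge b_i$ for all $i$. Therefore
$$\mathrm{SC}(r_{v^*})=\tfrac12\big(D(0)+D(y)\big)-\sum_ib_i\le D(y^*)-\sum_ib_i\le\mathrm{OPT}.\qquad∎$$

Our rounding procedures need slightly modified distances. A *$\Lambda$-surrogate* is a family of functions $\tilde r_v$, affine in $v$, with $|\tilde r_v(x_i)-r_v(x_i)|\le\Lambda$ for all $v\in V$ and $i\in N$.

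> **Algorithm Fit.** The input is a list $S=(i_1,\dots,i_m)$ of near agents, a number $\beta_i$ for each listed agent, and a $\Lambda$-surrogate, which may depend on $S$ but not on $\beta$.
>
> 1. Let $v'$ be the unique minimizer over $V$ of
> $$\sum_{i\in N}\tilde r_v(x_i)+\frac{2n_0}{m}\sum_{s=1}^m\big(\beta_{i_s}-\tilde r_v(x_{i_s})\big)^++\frac{\|v\|_2^2}{4B^2+d}.\tag{2}$$
> 2. Consider the polytope of those $v\in V$ that agree with $v'$ on $h$, on $r_v(0)$, on $\sum_{i\in N}\tilde r_v(x_i)$, and on $\tilde r_v(x_i)$ for each $i\in S$. Output its lexicographically first vertex.

The last term of (2) lies in $[0,1]$ and serves only to make the objective strictly convex.

**Lemma 4.** *The output $v$ of Fit has the following properties.*

*(a) At most $m+2$ coordinates are split.*

*(b) Fix $i\in S$ and all inputs except $\beta_i$. There are $L\le U$ such that $\tilde r_v(x_i)=\operatorname{med}(L,\beta_i,U)$ for all $\beta_i$.*

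*(c) Suppose $|\beta_i-b_i|\le1$ for all $i\in S$. If $S$ lists each near agent once, then*
$$\mathrm{SC}(\tilde r_v)\le\mathrm{OPT}+O\big(n(\Lambda+1)\big).$$
*If $S$ consists of $m$ independent uniform samples from the near agents, then*
$$\mathbb E\,\mathrm{SC}(\tilde r_v)\le\mathrm{OPT}+O\big(n(\Lambda+1+B/\sqrt m)\big).$$

*Proof.* (a) With $h$ fixed, the polytope in Step 2 is defined by nonnegativity and at most $d+m+2$ equations. So a vertex has at most $d+m+2$ nonzero probabilities, and each coordinate uses at least one.

(b) Write (2) as $\Psi(v)+\lambda(\beta_i-\ell(v))^+$, where $\ell(v)=\tilde r_v(x_i)$, $\lambda>0$, and $\Psi$ is strictly convex. Let $v^-$ minimize $\Psi$ and let $v^+$ minimize $\Psi-\lambda\ell$. Adding their optimality inequalities shows that $L=\ell(v^-)$ is at most $U=\ell(v^+)$.

If $\beta_i\le L$ then $v'=v^-$, and if $\beta_i\ge U$ then $v'=v^+$. Now let $L<\beta_i<U$. If $\ell(v')>\beta_i$, then $v'$ is a local minimizer of $\Psi$, so $v'=v^-$, a contradiction. Likewise $\ell(v')<\beta_i$ is impossible. Step 2 preserves $\ell$.

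(c) An agent who is not near has $r_v(x_i)\ge\|x_i\|-2B\ge b_i$ throughout $V$. Using $|r-b|=r-b+2(b-r)^+$, we get
$$\Phi(v):=\mathrm{SC}(r_v)+\sum_ib_i=\sum_{i\in N}r_v(x_i)+2\sum_{i\text{ near}}(b_i-r_v(x_i))^+.$$
Define $\hat\Phi$ by replacing the last sum with $n_0/m$ times the corresponding sum over the list $S$. The first two terms of (2) add up to within $3n(\Lambda+1)$ of $\hat\Phi$, and Step 2 preserves them. Hence the output satisfies
$$\hat\Phi(v)\le\hat\Phi(v^*)+6n(\Lambda+1)+1.$$
Also $\mathrm{SC}(\tilde r_v)\le\mathrm{SC}(r_v)+n\Lambda$. In the first case $\hat\Phi=\Phi$, and Lemma 3 completes the proof.

In the second case $\mathbb E\hat\Phi(v^*)=\Phi(v^*)$, so it suffices to bound $\mathbb E\sup_V(\Phi-\hat\Phi)$. The maps $r\mapsto(b_i-r)^+$ are 1-Lipschitz. Standard symmetrization and contraction [18, Lemmas 26.2 and 26.9] therefore give
$$\mathbb E\sup_V(\Phi-\hat\Phi)\le\frac{4n_0}{m}\,\mathbb E\sup_{v\in V}\sum_s\sigma_sr_v(x_{i_s}),$$
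where the $\sigma_s$ are independent uniform signs.

Let $\chi_x\in L^2(\{1,\dots,d\}\times\mathbb R)$ be the indicator of the pairs $(j,t)$ with $t$ between $0$ and $x_j$. Then $\|x-y\|=\|\chi_x-\chi_y\|_2^2$. Let $p_v=\mathbb E\chi_T$, where $T\sim\prod_j\mu_j$. We have
$$r_v(x)=\|x\|+r_v(0)-2\langle\chi_x,p_v\rangle,\qquad\|p_v\|_2^2\le2B,\qquad\mathbb E\Big\|\sum_s\sigma_s\chi_{x_{i_s}}\Big\|_2^2\le3Bm.$$
The term $\|x\|$ contributes zero in expectation. By Cauchy–Schwarz, the expected supremum is at most $2B\sqrt m+2\sqrt{2B}\sqrt{3Bm}\le7B\sqrt m$. ∎

## 5 The Exact-Fit Mechanism

**Theorem 3.** *For $L_1$ distances in any dimension, and profiles of width at most $w$, there is a deterministic strategy-proof mechanism with error $O(n^4w)$. If $w\le B$, there is also a universally truthful mechanism with error $O(nB^{6/7}w^{1/7})$.*

By Lemma 4(b), it suffices to realize the listed agents' fractional distances exactly. We reserve some coordinates in advance and use them to cancel the rounding error.

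**Lemma 5.** *For each list $S$ of $m$ near agents there is an $O(m^3)$-surrogate with the following property. If $v\in V$ has at most $m+2$ split coordinates, then some $y\in\mathbb R^d$ satisfies $\|x_i-y\|=\tilde r_v(x_i)$ for all $i\in S$, and $\big|\|x_i-y\|-\tilde r_v(x_i)\big|=O(m^3)$ for all $i\in N$.*

*Proof.* For $j<d$, the curve $\gamma_j(t)=(|x_{i_sj}-t|)_{s\le m}$, $t\in[-1,1]$, has at most $m+1$ linear pieces. We call their displacement vectors the *edges* of coordinate $j$.

Perform $Q=2(m+1)(m+2)$ rounds. In each round, choose a linearly independent family of edges belonging to distinct unreserved coordinates $j<d$. Choose it to have maximum cardinality and, subject to this, to span a parallelepiped of maximum volume. Then reserve its coordinates. For each reserved $j$, let $z_j$ be the midpoint of the parameter interval of its chosen edge.

Let $J$ be the set of coordinates $j<d$ that are never reserved. Every edge of a coordinate in $J$ lies in the span of each round's family, since otherwise that family could have been enlarged. Its coefficients lie in $[-1,1]$, since otherwise an exchange would have increased the volume. Define
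$$\tilde r_v(x)=h+(1-x_d)+\sum_{j\text{ reserved}}|x_j-z_j|+\sum_{j\in J}\mathbb E_{t\sim\mu_j}|x_j-t|.$$
At most $Qm+1$ terms differ from those of $r_v$, each by at most 2. So this is an $O(m^3)$-surrogate.

Given $v$, set $y_d=1+h$, and set $y_j=z_j$ for reserved $j$. For $j\in J$, let $y_j$ be the smallest point in the support of $\mu_j$. The listed agents' distances then need to be corrected by the vector
$$\sum_{j\in J}\big(\mathbb E_{t\sim\mu_j}\gamma_j(t)-\gamma_j(y_j)\big).$$
Only split coordinates contribute, and each contributes a combination of its edges with coefficients in $[-1,1]$. The correction is thus a sum of at most $Q$ vectors $\alpha e$, where $|\alpha|\le\frac12$ and $e$ is an edge of a coordinate in $J$.

Assign each such vector to its own round, and expand it in that round's family. The coefficients lie in $[-\frac12,\frac12]$, so they can be realized by moving the round's coordinates within their chosen pieces. This makes the listed distances exact. For any agent, $\|x_i-y\|$ and $\tilde r_v(x_i)$ differ in at most $Qm+m+2$ terms, each by at most 2. ∎

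> **Mechanism Exact-Fit.** Choose $S$ without reading the reports. Run Fit with $\beta$ equal to the reports and with the surrogate of Lemma 5. Output the point $y$ constructed in that lemma.

*Proof of Theorem 3.* Fix $S$. An unlisted agent has no influence on the output. By Lemmas 4 and 5, a listed agent's distance is the point nearest her report in an interval that she cannot affect. So the mechanism is strategy-proof for each $S$.

Listing every near agent once gives error $O(n^4)$, by Lemmas 4(c) and 5. Listing $m=\lceil B^{2/7}\rceil$ independent uniform samples gives error $O(n(m^3+B/\sqrt m))=O(nB^{6/7})$. Undoing the rescaling gives the theorem. ∎

## 6 The Noisy-Fit Mechanism

**Theorem 4.** *For $L_1$ distances in any dimension, and profiles of width at most $w\le B/2$, there is a truthful-in-expectation mechanism with error $O\big(nB^{3/5}w^{2/5}\log^{1/5}(B/w)\big)$.*

Sampling the coordinates independently from the $\mu_j$ preserves mean distances. However, the variances depend on the reports, and an agent might lie in order to reduce hers.

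We correct this with the last coordinate. Once $y_d\ge1$, increasing it adds the same amount to every distance. We correlate this amount with the other coordinates so that each agent's rounding error has, up to a tiny failure probability, one fixed distribution. The following identity makes this possible for all agents at once.

**Lemma 6.** *Let $\nu$ be a distribution on $[-1,1]$ with distribution function $F$. Put*
$$\rho(x)=\mathbb E_{t\sim\nu}|x-t|,\qquad c(t)=2F(t)(1-F(t)).$$
*Suppose $\theta>0$ and $\nu(dt)\ge c(t)\,dt/\theta$ as measures. Draw $T\sim\nu$ together with a bit $\kappa$ such that $\Pr[T\in dt,\ \kappa=1]=c(t)\,dt/\theta$. Let $\eta$ be an independent exponential variable with mean $\theta$. Then, for every $x\in\mathbb R$,*
$$|x-T|+\rho(T)+(1-\kappa)\eta\quad\text{has the same distribution as}\quad\rho(x)+\eta.$$

*Proof.* Fix a purely imaginary $\omega$, and let $f(t)=\exp\big(\omega(|x-t|+\rho(t))\big)$. Almost everywhere $\rho'=2F-1$. Hence $f'=-2\omega(1-F)f$ for $t<x$, and $f'=2\omega Ff$ for $t>x$.

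By the product rule, the measure $f\cdot(d\nu-\omega c\,dt)$ equals $d(Ff)$ on $(-\infty,x]$, and equals $d((F-1)f)$ on $(x,\infty)$. Integrating,
$$\int f\,(d\nu-\omega c\,dt)=F(x)f(x)+(1-F(x))f(x)=e^{\omega\rho(x)}.$$
Since $\mathbb Ee^{\omega\eta}=1/(1-\theta\omega)$, the first variable has characteristic function
$$\frac{1}{1-\theta\omega}\int f\Big(d\nu-\frac c\theta\,dt\Big)+\int f\,\frac c\theta\,dt=\frac{\int f\,(d\nu-\omega c\,dt)}{1-\theta\omega}=\frac{e^{\omega\rho(x)}}{1-\theta\omega}.$$
This is the characteristic function of the second variable. ∎

Let $T'$ be an independent copy of $T$. Taking means in Lemma 6 gives
$$\mathbb E|T-T'|=\mathbb E\rho(T)=\theta\,\mathbb E\kappa=\int c.\tag{3}$$

The exponential variable in Lemma 6 is used up only when $\kappa=1$. So a small stock of exponential variables can serve all the coordinates.

### 6.1 The Rounding Procedure

By (1), we may assume that $B$ exceeds a large absolute constant. Set
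$$k=\big\lceil(B^2/\ln B)^{1/5}\big\rceil,\quad m=k^2,\quad\theta=2k,\quad M=6k,\quad H=Ck^{3/2}\sqrt{\ln k},$$
where $C$ is a sufficiently large absolute constant.

Let $\eta_1,\eta_2,\dots$ be independent exponential variables with mean $\theta$. Let $\Gamma_l=\eta_1+\dots+\eta_l$, with $\Gamma_0=0$, and let $\tau$ be the median of $\Gamma_M$. The target noise and the corresponding expected cost are
$$Z=\Gamma_M-\tau,\qquad\psi(z)=\mathbb E|z+Z|.$$
A median is within one standard deviation of the mean, so $|\tau-\theta M|\le\theta\sqrt M$ and $\mathbb EZ^2=O(k^3)$. Also, $Z$ has median 0 and density at most $1/\theta$. Hence $\psi$ is convex, and
$$\psi'(0)=0,\qquad|\psi'(z)|\le|z|/k,\qquad\psi(z)\le|z|+O(k^{3/2}).\tag{4}$$

Next we smooth the fractional location. Let $W$ equal 1 with probability $1-1/k$, and otherwise be uniform on $[0,1]$. Given $v\in V$, let $\nu_j$ be the law of $Wt$, where $t\sim\mu_j$ is independent of $W$. Define $F_j$, $\rho_j$ and $c_j$ from $\nu_j$ as in Lemma 6, and put
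$$\tilde r_v(x)=h+H+(1-x_d)+\sum_{j<d}\rho_j(x_j).\tag{5}$$
This is affine in $v$. Smoothing moves coordinate $j$ by $\mathbb E_{t\sim\mu_j}|t|/(2k)$ in expectation. So (5) is a $\Lambda$-surrogate with $\Lambda=H+2+B/k$.

**Observation 1.** *Each $\nu_j$ satisfies the hypothesis of Lemma 6. If $v\in V$ has at most $m+2$ split coordinates, then $\sum_{j<d}\int c_j\le2k^2$.*

*Proof.* For almost every $s\in(0,1)$, the continuous part of $\nu_j$ has density
$$\frac1k\sum_{t>s}\frac{\mu_j(t)}t\ge\frac{1-F_j(s)}k\ge\frac{c_j(s)}\theta.$$
The case $s<0$ is symmetric.

Since $c_j\le\frac12$, each split coordinate contributes at most 1 to the sum. If $\mu_j$ is a point mass at $t_j$, then (3) gives $\int c_j\le2\mathbb E|Wt_j-t_j|=|t_j|/k$. The total is at most $m+2+2B/k$, which is at most $2k^2$ for large $B$. ∎

> **Procedure Round$(v)$.**
>
> 1. For each $j<d$, draw $(T_j,\kappa_j)$ from $\nu_j$ as in Lemma 6. These pairs are independent of one another and of the $\eta_l$. Let $K=\sum_{j<d}\kappa_j$.
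> 2. Let $\xi=\sum_{j<d}\rho_j(T_j)+\Gamma_{(M-K)^+}-\tau$.
> 3. If $K\ge M$ or $|\xi|>H$, declare failure and reset $\xi$ to 0.
> 4. Output $Y=(T_1,\dots,T_{d-1},\ 1+h+H+\xi)$.

**Lemma 7.** *Let $v\in V$ have at most $m+2$ split coordinates. For all $x\in[-1,1]^d$ and $b\in\mathbb R$,*
$$\Big|\,\mathbb E\big|\|x-Y\|-b\big|-\psi\big(\tilde r_v(x)-b\big)\Big|\le k^{-6}.$$

*Proof.* We first construct a variable that has exactly the target distribution and equals $\|x-Y\|$ unless the procedure fails. We then bound the effect of failure.

*The coupling.* Let $K_l=\kappa_1+\dots+\kappa_l$. For $l=0,1,\dots,d-1$, define
$$P_l=\sum_{j\le l}\big(|x_j-T_j|+\rho_j(T_j)\big)+\sum_{l<j<d}\rho_j(x_j)+\Gamma_{M-K_l},$$
except that once $K_l=M$, all later terms of the sequence are set equal to $P_l$.

Condition on the first $l$ pairs, and suppose $q=M-K_l\ge1$. Then
$$\Gamma_q=\Gamma_{q-1}+\eta_q,\qquad\Gamma_{q-\kappa_{l+1}}=\Gamma_{q-1}+(1-\kappa_{l+1})\eta_q.$$
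By Lemma 6, $P_{l+1}$ and $P_l$ have the same conditional distribution. If the sequence has already stopped, they are equal. Hence $P_{d-1}$ has the same distribution as $P_0$. It follows that
$$A^*=h+H+(1-x_d)+P_{d-1}-\tau$$
is distributed as $\tilde r_v(x)+Z$. Since $Y_d\ge1\ge x_d$, the actual distance $A=\|x-Y\|$ equals $A^*$ unless failure is declared.

*The failure probability.* By (3) and Observation 1, $\mathbb EK\le k=M/6$. The Chernoff bound gives $\Pr[K\ge M]\le2^{-M}$. When $K<M$, Step 2 computes
$$\xi=\sum_{j<d}\big(\rho_j(T_j)-\theta\kappa_j\big)+\big(\Gamma_{M-K}-\theta(M-K)\big)+(\theta M-\tau).$$
We consider the three terms in turn.

- The summands of the first are independent, have mean zero by (3), and are at most $\theta$ in absolute value. Since $0\le\rho_j(T_j)\le2$, their total variance is at most $(2+\theta)\sum_j\int c_j=O(k^3)$.
- Given $K$, the second is the centered sum of at most $M$ independent exponential variables with mean $\theta$.
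- The third is at most $\theta\sqrt M\le H/3$ in absolute value.

By Bernstein's inequality, each of the first two terms exceeds $H/3$ in absolute value with probability at most $2\exp\big(-\Omega(\min(H^2/k^3,\,H/k))\big)$. For large $C$ and $k$, the failure probability is therefore at most $k^{-16}$.

*The effect of failure.* By (3),
$$\operatorname{Var}|x_j-T_j|\le\tfrac12\mathbb E(T_j-T_j')^2\le\int c_j.$$
The final value of $\xi$ satisfies $|\xi|\le H$. So both $A-\tilde r_v(x)$ and $A^*-\tilde r_v(x)$ have second moment $O(H^2)$. Cauchy–Schwarz now gives $\mathbb E|A-A^*|=O(Hk^{-8})$, which is at most $k^{-6}$ for large $k$. ∎

### 6.2 The Mechanism

The small error in Lemma 7 could still reward a very small lie. We perturb the reports so that the gain from a lie is at most proportional to its size. An occasional random dictator then outweighs this gain.

> **Mechanism Noisy-Fit.** Let $\delta=1/(2k^2)$.
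>
> 1. Let $S$ consist of $m$ independent uniform samples from the near agents.
> 2. With probability $1/k$, choose a uniformly random entry $i$ of $S$. Output the point obtained by adding her report to the first coordinate of $x_i$.
> 3. Otherwise, for each listed agent $i$, let $\beta_i$ be her report plus an independent uniform $\zeta_i\in[0,\delta]$. Run Fit with the surrogate (5) to obtain $v$, and output Round$(v)$.

**Lemma 8.** *Noisy-Fit is truthful-in-expectation.*

*Proof.* Fix an agent $i$ with preferred distance $b$ and a possible report $b'$. Condition on $S$ and on the other agents' perturbations. If $i\notin S$, her report is ignored, so suppose $i\in S$.

She is the dictator with probability at least $1/(km)=k^{-3}$, and in that event lying raises her cost by $|b'-b|$. If another agent is the dictator, her report has no effect. It remains to show that her expected gain in Step 3 is at most $k^{-3}|b'-b|$.

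By Lemmas 4(a), 4(b) and 7, her expected cost in Step 3, given $\beta_i=\beta$, is $\varphi(\beta)+\varepsilon(\beta)$, where
$$\varphi(\beta)=\psi\big(\operatorname{med}(L,\beta,U)-b\big),\qquad|\varepsilon(\beta)|\le k^{-6}.$$
The function $\varphi$ is Lipschitz, and almost everywhere $\varphi'(\beta)$ is either $0$ or $\psi'(\beta-b)$. By (4), $\varphi$ is nondecreasing on $[b,\infty)$, and $\varphi'\le\delta/k$ on $(-\infty,b+\delta]$. Thus, whether $b'>b$ or $b'<b$,
$$\varphi(b+\zeta_i)-\varphi(b'+\zeta_i)\le\frac\delta k\,|b'-b|.$$

The intervals $[b,b+\delta]$ and $[b',b'+\delta]$ have a symmetric difference of length at most $2|b'-b|$. So
$$\big|\mathbb E\,\varepsilon(b+\zeta_i)-\mathbb E\,\varepsilon(b'+\zeta_i)\big|\le\frac{2k^{-6}}\delta\,|b'-b|.$$
Her total gain is at most $(\frac12k^{-3}+4k^{-4})|b'-b|$. For $k\ge8$, this is at most $k^{-3}|b'-b|$. ∎

*Proof of Theorem 4.* By Lemma 8, it remains to bound the error. The output of Step 2 is within $4B$ of the origin, so by (1) it costs at most $\mathrm{OPT}+6nB$. This step contributes at most $6nB/k$ to the error.

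In Step 3, Lemma 7 and (4) bound the expected social cost, given $v$, by $\mathrm{SC}(\tilde r_v)+O(nk^{3/2})$. By Lemma 4(c), the total error is therefore
$$O\big(n(H+B/k)\big)=O\big(nB^{3/5}\ln^{1/5}B\big).$$
Undoing the rescaling gives the theorem. ∎

## 7 Conclusion

With $L_1$ distances, truthfulness can cost $\Omega(nB)$ only if some single coordinate separates the agents by $\Omega(B)$. With $L_p$ distances, $1<p<\infty$, no such coordinate is needed. So the $L_1$ and $L_2$ problems, whose worst-case errors have the same order in the plane, behave differently when there are many small issues.

Two questions remain for $L_1$. The first is to close the gap between the exponents $1/2$ and $3/5$ of $B/w$. The second is whether a deterministic mechanism can achieve error $o(nB)$ as $w/B\to0$, uniformly in $n$. Theorem 3 achieves this only when $n=o((B/w)^{1/3})$.
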